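# The Large Deviation Speeds of Policy Gradient Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jongeneel, Kuhn and Li transfer large deviation bounds from softmax policy gradient to other parametrizations. We ask how fast the failure probability of entropy-regularized policy gradient can decay if the parametrization may be chosen freely. For gradients observed in Gaussian noise, the attainable speeds are exactly the sequences that are $o(t)$. No smooth parametrization and no bounded step sizes give exponential decay at every tolerance. Yet for every $\nu_t=o(t)$, one explicit parametrization, independent of the transition kernel and the costs, makes the last iterate of constant-step policy gradient fail with probability eventually below $e^{-\nu_t}$. The construction turns the discretization error of the gradient step into a Brownian ratchet.

## 1. Introduction and related work.

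A policy gradient method is specified by a parametrization of the policies and a sequence of step sizes. A natural measure of its reliability is the probability that the $t$-th policy is still $\delta$-suboptimal. Jongeneel, Kuhn and Li (2024) study this probability for the entropy-regularized objective. For softmax policies and steps of order $1/t$ they give an exponential bound, conditional on an event on which the Polyak-Łojasiewicz constant stays positive. They carry the bound to other parametrizations by the contraction principle, and they leave open both the scope of this transfer and the removal of the conditioning.

The contraction principle describes the image of the softmax iterates under a change of coordinates. Taking gradient steps in the new coordinates gives a different process, whose tails may be better or worse. This suggests treating the parametrization as a design variable.

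*Over all smooth parametrizations and step sizes, how fast can the unconditional failure probability decay?*

To our knowledge this question is new. Two lines of work are close to it.

(i) For *stochastic gradient descent* (SGD), Bajović et al. (2023) prove exponential last-iterate bounds under strong convexity. For non-convex costs and bounded noise, Armacki et al. (2026) obtain tails of order $e^{-\Omega(t/\log t)}$ for the smallest gradient norm along the run, which does not control suboptimality. Azizian et al. (2024) describe the long-run law of SGD as a constant step size tends to zero, and Hult et al. (2025) prove sample path large deviations for decreasing steps. In all these works the objective is given.

(ii) The effect of the *policy parametrization* has been studied through convergence rates. Mei et al. (2020a,b) analyze softmax and introduce the escort transform to avoid its plateaus. Ding et al. (2021) give high-probability guarantees for a two-phase stochastic softmax method. Labbi et al. (2026) obtain polynomial last-iterate sample complexity by pairing other parametrizations with matching regularizers. These works do not determine the best possible tail.

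In the language of *large deviations* (Dembo and Zeitouni, 2009), our question concerns the speed. Probabilities $p_t$ decay at speed $\nu_t$ if $\limsup_t\nu_t^{-1}\log p_t<0$, so exponential decay is speed $t$. The obstacle to high speeds is that the value function is bounded. In any parametrization its slope averages to zero over long distances, so it cannot act as a sustained restoring force.

We get around this obstacle with a ratchet, in which a force of mean zero produces transport once detailed balance is broken (see Reimann, 2002). Here detailed balance is broken by the finite step, an effect known for Euler schemes (Katsoulakis et al., 2014). We also borrow small periodic probes from extremum seeking (Krstić and Wang, 2000), perturbed test functions from stochastic approximation (Kushner and Yin, 2003), and the fact that a growing scale parameter acts as a decreasing step size (Arora et al., 2019).

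**Contributions.**

(i) If the noise has a Gaussian component, no smooth parametrization attains speed $t$ at every tolerance. With steps of order $1/t$, none has better than polynomial tails (Theorem 4).

(ii) Every speed $o(t)$, for instance $t/\log\log t$, is attained by a parametrization with one extra coordinate. The guarantee concerns global suboptimality of the last iterate. It holds from every starting point, without conditioning, and allows one sampled trajectory per step (Theorem 5).

(iii) For a tolerance fixed in advance, the same construction attains speed $t$ (Corollary 7).

Section 2 fixes the model. Section 3 proves a shadowing estimate and computes the ratchet velocity. Section 4 contains the two main theorems, and Section 5 draws consequences.

## 2. Problem statement.

**Markov decision process (MDP).** We fix a finite state space $\mathcal S$, actions $\mathcal A=\{1,\dots,A\}$ with $A\ge2$, a discount factor $\gamma\in(0,1)$ and an initial distribution $\rho$ of full support. The transition kernel $P$ and the costs $c:\mathcal S\times\mathcal A\to[0,1]$ are unknown.

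**Entropy-regularized objective.** For a fixed $\tau>0$, a stationary policy $\pi$ has value
$$V^\pi_\tau(\rho)=\mathbb E\Big[\sum_{k\ge0}\gamma^k\big(c(s_k,a_k)+\tau\log\pi(a_k|s_k)\big)\Big].$$
Let $V^\star$ be its minimum, and put $Q^\pi(s,a)=c(s,a)+\gamma\sum_{s'}P(s'|s,a)V^\pi_\tau(s')$. We use the following standard facts (Geist et al., 2019). The optimal policy is unique, has positive entries and is optimal from every state. It is the only $\pi$ for which each $\pi(\cdot|s)$ minimizes $p\mapsto\sum_ap_a(Q^\pi(s,a)+\tau\log p_a)$ over the simplex.

**Policy gradient in a general parametrization.** A parametrization is a map $\omega\mapsto\pi_\omega$ defined on some $\mathbb R^q$. Its suboptimality $f(\omega)=V^{\pi_\omega}_\tau(\rho)-V^\star$ is nonnegative and bounded. We call the parametrization *smooth* if $g=\nabla f$ is $L$-Lipschitz for some $L>0$. Softmax is smooth (Mei et al., 2020b, Lem. 7 and 14), and so is its composition with any map that has bounded first and second derivatives. Smoothness and $f\geq0$ imply
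$$\|g\|^2\le2Lf. \tag{1}$$
From a deterministic $\omega_1$, with deterministic, positive and bounded step sizes, the algorithm is
$$\omega_{t+1}=\omega_t-\eta_t\big(g(\omega_t)-Z_t\big). \tag{2}$$

**Assumption 1 (Noise with a Gaussian component).** We have $Z_t=Y_t+\sigma\xi_t$ with $\sigma>0$. Given the past, the law of $Y_t$ depends only on $\omega_t$, has mean zero and satisfies $\mathbb E\|Y_t\|^2\le\sigma_Y^2$. The vector $\xi_t$ is standard normal and independent of $Y_t$ and the past.

The case $Y_t=0$ satisfies all noise assumptions of Jongeneel et al. (2024). We write
$$p_t(\delta)=\mathbb P\big(f(\omega_t)>\delta\big).$$
A positive sequence $(\nu_t)$ is *attainable* if there are a parametrization and step sizes such that, for every $(P,c)$, the parametrization is smooth and $p_t(\delta)$ decays at speed $\nu_t$ for all $\delta>0$.

## 3. Preliminaries.

The first lemma bounds the cost of following an approximate orbit of gradient descent.

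**Lemma 1 (Shadowing).** Let Assumption 1 hold, and let $n<t$ and $\lambda,\beta\ge0$. Suppose that $z_n,\dots,z_t\in\mathbb R^q$ satisfy
$$\|x-\eta_kg(x)-z_{k+1}\|\le e^{\lambda\eta_k}\|x-z_k\|+\beta\eta_k\qquad\forall x\in\mathbb R^q,\ n\le k<t. \tag{3}$$
Put $S=\sum_{k=n}^{t-1}\eta_k$ and $B=\frac{\sigma^2}2\sum_{k=n}^{t-1}\eta_k^2e^{-2\lambda(\eta_n+\dots+\eta_k)}$. Then, for all $x$ and $r>0$,
$$-\log\mathbb P\big(\|\omega_t-z_t\|<r\mid\omega_n=x\big)\le C_0\Big[1+\lambda S+\beta^2(t-n)+\frac{\|x-z_n\|^2}B+\log\Big(1+\frac{2B}{r^2}\Big)\Big],$$
where $C_0$ depends only on $q,\sigma,\sigma_Y$.

*Proof.* Let $\Gamma_\varrho(y)=e^{-\|y\|^2/(2\varrho)}$, $w_k=\eta_k^2\sigma^2/2$ and $D=q+\sigma_Y^2/\sigma^2$. Conditionally on $\omega_k$, integrate out $\xi_k$ and apply Jensen's inequality to $Y_k$. This gives
$$\mathbb E\,\Gamma_\varrho(y+\eta_kZ_k)\ge\Big(1+\frac{2w_k}\varrho\Big)^{-q/2}\exp\Big(-\frac{\|y\|^2+\eta_k^2\sigma_Y^2}{2(\varrho+2w_k)}\Big)\ge\Big(1+\frac{w_k}\varrho\Big)^{-D}\Gamma_{\varrho+2w_k}(y),$$
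where we used $1+2u\le(1+u)^2$ and $u/(1+2u)\le\log(1+u)$.

Given $\varrho_t>0$, define $\varrho_k=e^{-2\lambda\eta_k}(\varrho_{k+1}+w_k)$. By (3) and the inequality $\frac{(u+u')^2}{\varrho+2w}\le\frac{u^2}{\varrho+w}+\frac{u'^2}w$,
$$\mathbb E\big[\Gamma_{\varrho_{k+1}}(\omega_{k+1}-z_{k+1})\mid\omega_k\big]\ge\Big(\frac{e^{2\lambda\eta_k}\varrho_k}{\varrho_{k+1}}\Big)^{-D}e^{-\beta^2/\sigma^2}\,\Gamma_{\varrho_k}(\omega_k-z_k).$$
The prefactors telescope, and $B\le\varrho_n\le B+\varrho_t$.

Choose $\varrho_t=r^2/(2T)$, so that $\Gamma_{\varrho_t}\le e^{-T}$ outside the ball of radius $r$. The probability in question is then at least $(1+T)^{-D}e^{-U}-e^{-T}$, where
$$U=2D\lambda S+\frac{\beta^2(t-n)}{\sigma^2}+\frac{\|x-z_n\|^2}{2B}+D\log\Big(1+\frac{2B}{r^2}\Big).$$
Let $T_0>0$ be such that $2(1+T)^D\le e^{T/2}$ for all $T\ge T_0$. For $T=2U+T_0$ the probability is at least $e^{-T}$. ∎

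For the construction we need coordinates in which every partial derivative has a known sign near the boundary of a box. Stick-breaking logits have this property. Let $d=|\mathcal S|(A-1)$, and for $\theta\in\mathbb R^d$ set
$$\bar\pi_\theta(a|s)=\mathsf p_{sa}\prod_{b<a}(1-\mathsf p_{sb}),\qquad \mathsf p_{sa}=\frac1{1+e^{-\theta_{sa}}}\ \ (a<A),\qquad \mathsf p_{sA}=1.$$
This is a diffeomorphism onto the policies with positive entries. Number the coordinates $i=1,\dots,d$, and put
$$F(\theta)=V_\tau^{\bar\pi_\theta}(\rho)-V^\star,\qquad G=\nabla F,\qquad R=\frac{2(1+\tau\log A)}{\tau(1-\gamma)}.$$

**Assumption 2 (Gradient estimator).** For $\theta\in[-R-4,R+4]^d$ we can sample an unbiased estimate $\hat G(\theta)$ of $G(\theta)$ with $\|\hat G\|\le M$. Its mixed moments of order at most six are $C^6$ in $\theta$, with all these derivatives bounded by $M$. Moreover, either

(a) $\hat G=G$, or

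(b) $\operatorname{Var}\hat G_1(\theta)\ge1/M$.

Case (b) covers the random-horizon estimator of Zhang et al. (2020) and Ding et al. (2021). That estimator stops a trajectory at a geometric time to obtain $(s_0,a_0)$ from the discounted state-action distribution. It continues for $T$ steps, where $\mathbb P(T\ge k)=\gamma^{k/2}$, and returns
$$\frac{\nabla_\theta\log\bar\pi_\theta(a_0|s_0)}{1-\gamma}\sum_{k\le T}\gamma^{k/2}\big(c(s_k,a_k)+\tau\log\bar\pi_\theta(a_k|s_k)\big).$$
This is bounded on the box. Its moments are smooth, because differentiating the probability of a trajectory produces factors polynomial in its length, which has geometric tails. Adding an independent random sign to the first coordinate enforces the variance bound.

From now on, except in Theorem 4, the positive constants $C,\kappa$ and those in $O(\cdot)$ depend only on $\mathcal S,\mathcal A,\gamma,\rho,\tau,\sigma,M$ and a constant step size $\eta$. In particular they are uniform in $(P,c)$. A subscript $\delta$ allows further dependence on $\delta$.

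**Lemma 2 (Geometry of the value function).** The gradient $G$ has a unique zero $\theta^\star$. It satisfies $F(\theta^\star)=0$, $\|\theta^\star\|_\infty\le R/2$ and $H:=\partial_1^2F(\theta^\star)\ge\kappa$. For $\theta\in[-R,R]^d$:

(i) if $|\theta_i|\ge3R/4$, then $\operatorname{sign}(\theta_i)\,G_i(\theta)\ge\kappa$;

(ii) $F(\theta)\ge\delta$ implies $\|G(\theta)\|\ge\kappa_\delta$, and $\|\theta-\theta^\star\|\ge\delta$ implies $F(\theta)\ge\kappa_\delta$.

*Proof.* Let $i=(s,a)$, $Q=Q^{\bar\pi_\theta}$ and $\mu(s)=\sum_k\gamma^k\mathbb P(s_k=s)\ge\rho(s)$. By the policy gradient theorem, $G_i$ equals $\mu(s)$ times the $\theta_i$-derivative of
$$\sum_b\bar\pi_\theta(b|s)\big(Q(s,b)+\tau\log\bar\pi_\theta(b|s)\big),$$
taken with $Q$ held fixed. This expression is convex in $\bar\pi_\theta(\cdot|s)$, so $G$ vanishes exactly at the optimal policy.

Let $\pi^+$ be $\bar\pi_\theta(\cdot|s)$ conditioned on $\{b>a\}$. It does not depend on $\theta_i$, and differentiation gives $G_i=J_i\,(\tau\theta_i+\Delta_i)$ with
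$$J_i=\mu(s)\bar\pi_\theta(a|s)(1-\mathsf p_{sa}),\qquad\Delta_i=Q(s,a)-\sum_{b>a}\pi^+_b\big(Q(s,b)+\tau\log\pi^+_b\big).$$
On the box, $J_i\ge\kappa$. All state values lie in $[-\tau\log A,1]/(1-\gamma)$, so $|\Delta_i|\le\tau R/2$. This proves (i) and the bound on $\theta^\star$.

Every state value is minimal at $\theta^\star$, so $Q$ has zero derivative there. Hence $H=\tau J_1(\theta^\star)\ge\kappa$. Finally, $(P,c,\theta)$ ranges over a compact set on which $F$, $G$ and $\theta^\star$ are continuous, which gives (ii). ∎

Next we add a small periodic ripple to the logits. Write $\omega=(x_0,\dots,x_d)\in\mathbb R^{d+1}$. Let $e_1,\dots,e_d$ be the unit vectors of $\mathbb R^d$, put $e_0=e_1$, and define
$$W(\omega)=\sum_{i=0}^dw_i(x_i)e_i,\qquad w_0(x)=\cos x-\sin m_0x,\qquad w_i(x)=-\sin x-\tfrac12\sin2x\quad(i\ge1).$$
Here $m_0=5$ in case (a) and $m_0=3$ in case (b). For a fixed center $\vartheta\in[-R,R]^d$ and amplitude $\alpha\in(0,1]$, a stochastic gradient step on the periodic function $F(\vartheta+\alpha W(\omega))$ reads
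$$\omega^\circ=\omega-\eta\alpha\,DW(\omega)^\top\hat G\big(\vartheta+\alpha W(\omega)\big)+\eta\sigma\xi. \tag{4}$$
The gradient of a periodic function has mean zero, but this chain has a net velocity.

**Lemma 3 (Ratchet velocity).** Let Assumption 2 hold. There are $v(\vartheta,\alpha)\in\mathbb R^{d+1}$ and a function $\chi(\omega;\vartheta,\alpha)\in\mathbb R^{d+1}$, bounded by $C$ and $C$-Lipschitz in all arguments, such that
$$\mathbb E\big[\omega^\circ+\chi(\omega^\circ;\vartheta,\alpha)\big]=\omega+\chi(\omega;\vartheta,\alpha)+v(\vartheta,\alpha)+O(\alpha^7). \tag{5}$$
Moreover,
$$v_i=-\alpha^3\beta_i(\vartheta)G_i(\vartheta)+O(\alpha^4)\quad(i\ge1),\qquad v_0=\alpha^{m_0+1}\big(\beta_0(\vartheta)+O(\alpha)\big), \tag{6}$$
where $\beta_i\ge\kappa G_i^2$ for $i\ge1$, and $\beta_0$ is bounded by $C$ and $C$-Lipschitz with $\beta_0(\theta^\star)\ge\kappa$.

*Proof.* *Step 1, correctors.* Let $Nh(\omega)=\mathbb Eh(\omega+\eta\sigma\xi)$, and let $h$ be an affine function plus a trigonometric polynomial. Expand $Nh$ around $\omega$, and the moments of $\hat G$ around $\vartheta$. This gives
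$$\mathbb Eh(\omega^\circ)=Nh+\sum_{j=1}^6\alpha^jT_jNh+O(\alpha^7).$$
Each $T_j$ is a differential operator without a term of order zero. Its coefficients are homogeneous polynomials of degree $j$ in the $w_l(x_l)$ and $w_l'(x_l)$, and they are Lipschitz in $\vartheta$.

Fix $i$ and put $\chi^{(0)}=x_i$. The operator $N-1$ is invertible on trigonometric polynomials of mean zero. The equations
$$(N-1)\chi^{(j)}+\sum_{l=1}^jT_lN\chi^{(j-l)}=v^{(j)},\qquad j=1,\dots,6, \tag{7}$$
therefore determine constants $v^{(j)}$ and mean-zero trigonometric polynomials $\chi^{(j)}$ uniquely. Then (5) holds with $\chi_i=\sum_{j=1}^6\alpha^j\chi^{(j)}$ and $v_i=\sum_{j=1}^6\alpha^jv^{(j)}$.

*Step 2, resonances.* Put $m_i=2$ for $i\ge1$, and temporarily allow $w_i(x)=\operatorname{Re}(\lambda_1e^{\mathrm ix}+\lambda_2e^{\mathrm im_ix})$ with arbitrary $\lambda_1,\lambda_2\in\mathbb C$. By (7), $v^{(j)}$ is a homogeneous polynomial of degree $j$ in the Fourier coefficients of $w_0,\dots,w_d$.

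Translating $x_i$ leaves $v^{(j)}$ unchanged. Hence a factor $\lambda_1^{n_1}\bar\lambda_1^{n_1'}\lambda_2^{n_2}\bar\lambda_2^{n_2'}$ can occur only if $n_1-n_1'+m_i(n_2-n_2')=0$. Reflecting $x_i$ conjugates $\lambda_1,\lambda_2$ and reverses the sign of $v^{(j)}$, which excludes $n_2=n_2'$. Every remaining factor has degree at least $m_i+1$.

Thus $v^{(j)}=0$ for $j\le m_i$, and $v^{(m_i+1)}$ does not involve the $w_l$ with $l\ne i$. To compute it we set those to zero, which makes the problem one-dimensional.

*Step 3, one dimension.* Write the step as $x-X+\eta\sigma\xi$, and let $b_j(x)=\mathbb EX^j$. Let $\langle\cdot\rangle$ denote the mean over a period. Since $b_1=\eta\frac{\mathrm d}{\mathrm dx}F(\vartheta+\alpha w_i(x)e_i)$, we have $\langle b_1\rangle=0$. As an identity of power series modulo $\alpha^7$, (7) reads
$$v=(N-1)\chi-b_1+\sum_{j=1}^6\frac{(-1)^j}{j!}\,b_j\,\partial_x^jN\chi. \tag{8}$$
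Let $\mathcal K$ equal $N(N-1)^{-1}$ on mean-zero functions and vanish on constants. It is symmetric and multiplies frequency $k\geq1$ by $-\mathsf n_k$, where $\mathsf n_k=(e^{k^2\eta^2\sigma^2/2}-1)^{-1}$.

Suppose that $b_j=O(\alpha^{jr})$ for all $j$ and that $b_1=O(\alpha^{r'})$, with $r'\ge r\ge1$. Put $\phi=\mathcal Kb_1$. Applying $\mathcal K$ to (8) gives first $\chi=O(\alpha^{r'})$ and then
$$N\chi=\phi+\mathcal K(b_1\phi')+O(\alpha^{2r+r'}).$$
Insert this in the mean of (8). As $\partial_x\mathcal K$ is antisymmetric, $\langle b_1\phi'\rangle=0$ and $-\langle b_1\,\partial_x\mathcal K(b_1\phi')\rangle=\langle b_1\phi'^2\rangle$. Therefore, modulo $\alpha^7$,
$$v=\mathcal Q(b_1)+\tfrac12\big\langle\operatorname{Var}(X)\,\phi''\big\rangle+O(\alpha^{3r+r'}),\qquad\mathcal Q(u):=\big\langle u\,((\mathcal Ku)')^2\big\rangle+\tfrac12\big\langle u^2(\mathcal Ku)''\big\rangle. \tag{9}$$
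Direct integration gives
$$\mathcal Q(\cos kx+\lambda\cos2kx)=\frac{\lambda k^2}4\big(4\mathsf n_k\mathsf n_{2k}-\mathsf n_k^2+\mathsf n_k+2\mathsf n_{2k}\big)=\frac{\lambda k^2}{8\cosh(k^2\eta^2\sigma^2/2)}. \tag{10}$$
Indeed, with $E=e^{k^2\eta^2\sigma^2/2}$ the bracket equals $\frac{E^4-E^3-E^2+E}{(E-1)(E^4-1)}=\frac E{E^2+1}$.

*Step 4, signs.* For $i\ge1$ take $r=r'=1$. Since $w_i'=-(\cos x+\cos2x)$, formulas (9) and (10) give (6) with
$$\beta_i=\eta^3\Big(\frac{G_i^2}{8\cosh(\eta^2\sigma^2/2)}+\frac{\mathsf n_1+2\mathsf n_2}4\operatorname{Var}\hat G_i\Big).$$
For $i=0$ let $\beta_0=v^{(m_0+1)}$, which is bounded and Lipschitz by Step 1. At $\vartheta=\theta^\star$ we have $b_1=\frac12\eta H\alpha^2(w_0^2)'+O(\alpha^3)$.

In case (a), $r=r'=2$, the variance vanishes, and
$$(w_0^2)'=-\sin2x-4\cos4x-6\cos6x+5\sin10x.$$
The resonant frequency triples are $(2,2,4)$, $(2,4,6)$ and $(4,6,10)$. The last two contain exactly one sine and contribute nothing to $\mathcal Q$, by parity. A shift by $\pi/4$ turns $-\sin2x-4\cos4x$ into $\cos2x+4\cos4x$. By (10),
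$$\beta_0(\theta^\star)=\frac{\eta^3H^3}{4\cosh(2\eta^2\sigma^2)}.$$

In case (b), $r=1$ and $r'=2$, so the variance term in (9) is the leading one. Here
$$\begin{aligned}(w_0^2)'&=-\sin2x-2\cos2x-4\cos4x+3\sin6x,\\ (w_0')^2&=5-3\sin2x-\tfrac12\cos2x+3\sin4x+\tfrac92\cos6x.\end{aligned}$$
Only frequency two contributes, and $\beta_0(\theta^\star)=2\mathsf n_2\eta^3H\operatorname{Var}\hat G_1(\theta^\star)$. In both cases Lemma 2 gives $\beta_0(\theta^\star)\ge\kappa$. ∎

## 4. Large deviations.

We begin with the limits that apply to every smooth parametrization.

**Theorem 4 (No exponential tails).** Let Assumption 1 hold, and let the parametrization be smooth with $f\not\equiv0$.

(i) There is a $\delta>0$ such that $\lim_{t\to\infty}\frac1t\log p_t(\delta)=0$.

(ii) Suppose that $\eta_t\le1/L$ for large $t$. For every nonempty open $\mathcal O\subseteq\mathbb R^q$ there is a $C$ such that $\mathbb P(\omega_t\in\mathcal O)\ge\exp(-C\sum_{k<t}\eta_k)$ for all large $t$.

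*Proof.* Let $\bar f=\sup f$, $\bar g=(2L\bar f)^{1/2}$, $\bar\eta=\sup_t\eta_t$ and $\mathcal D_\delta=\{f\ge2\delta\}$. By (1), $\|g\|\le\bar g$.

(i) Fix $0<\epsilon<\min\{1,\eta_1\}$. For $t\ge2$, let $n$ be the last index before $t$ with $\eta_n\ge\epsilon$. Step 1 shows that failure is cheap if $\omega_n$ is within a bounded distance of $\mathcal D_\delta$. Step 2 shows that this position is either automatic or cheap.

*Step 1, the final stretch.* Suppose that $\|x-y\|\le r_0$ for some $y\in\mathcal D_\delta$. As in Ekeland (1974), let $z$ maximize $f-\epsilon\|\cdot-y\|$. Then
$$f(z)\ge2\delta,\qquad\|g(z)\|\le\epsilon,\qquad\|x-z\|\le r_0+\bar f/\epsilon.$$
Condition (3) holds with $z_k\equiv z$, $\lambda=L$ and $\beta=\epsilon$. By the choice of $n$, we have $S\le\bar\eta+\epsilon t$ and $\frac12\sigma^2\epsilon^2e^{-2L\bar\eta}\le B\le\sigma^2\bar\eta^2t$. Lemma 1 with $r=\delta/\bar g$ gives, uniformly over such $x$,
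$$-\log\mathbb P\big(f(\omega_t)>\delta\mid\omega_n=x\big)\le C_0(L+1)\epsilon t+O(\log t). \tag{11}$$
The $O(\log t)$ term may depend on $\epsilon$, $\delta$ and $r_0$.

*Step 2, a dichotomy.* If for some $\delta$ and $r_0$ every point lies within $r_0$ of $\mathcal D_\delta$, then (11) applies to every $x$. Letting $t\to\infty$ and then $\epsilon\to0$ proves (i).

Otherwise fix any $\delta$ with $\mathcal D_\delta\ne\emptyset$. In this case there is a ball of radius $\bar g/\epsilon$, with center $z'$, on which $f\le\epsilon^2/(2L)$. By (1), $\|g(x)\|\le\epsilon+\epsilon\|x-z'\|$ for all $x\in\mathbb R^q$. So (3) holds with $z_k\equiv z'$ and $\lambda=\beta=\epsilon$. Lemma 1 on the interval $[1,n]$ gives
$$-\log\mathbb P\big(\|\omega_n-z'\|<1+\|\omega_1-z'\|\big)\le C_0(\bar\eta+1)\epsilon t+O(\log t),$$
and this also holds trivially if $n=1$. On this event the distance from $\omega_n$ to $\mathcal D_\delta$ is bounded independently of $t$. By (11) and the Markov property,
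$$\limsup_{t\to\infty}-\tfrac1t\log p_t(\delta)\le C_0(L+\bar\eta+2)\epsilon.$$
Since $\delta$ does not depend on $\epsilon$, this proves (i).

(ii) Fix $n$ such that $\eta_k\le1/L$ for $k\ge n$, and a bounded set that contains $\omega_n$ with probability at least $1/2$. Let $z_t$ be the center of a fixed ball in $\mathcal O$. Since $g$ is bounded and continuous, Brouwer's theorem lets us solve $z_{k+1}=z_k-\eta_kg(z_k)$ backwards in time.

The descent inequality $f(z_{k+1})\le f(z_k)-\frac12\eta_k\|g(z_k)\|^2$ and Cauchy-Schwarz give $\|z_n-z_t\|^2\le2\bar fS$. Apply Lemma 1 with $\lambda=L$ and $\beta=0$. As $\frac12\sigma^2\eta_n^2e^{-2}\le B\le\sigma^2S/L$ and $S\geq\eta_n$, its bound is $O(S)$. ∎

We now build a parametrization that matches part (i). Given a positive sequence $\nu_t=o(t)$, let
$$\mathsf a_0(r)=\min\Big\{1,\ \max\Big\{r^{-1/50},\ \sup_{n\ge\sqrt r}(\nu_n/n)^{1/44}\Big\}\Big\},\qquad\mathsf a(r)=\int_0^1\mathsf a_0(re^{-u})\psi(u)\,\mathrm du,$$
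where $\psi$ is a fixed smooth probability density with compact support in $(0,1)$. The profile $\mathsf a$ is smooth, nonincreasing and tends to zero. For $r\ge1$ it satisfies $\mathsf a_0\le\mathsf a\le1$ and $|\mathsf a'|+|\mathsf a''|\le C/r$.

For $K\ge1$ and $\omega\in\mathbb R^{d+1}$ define
$$\ell=\sqrt{K^2+x_0^2},\qquad z_i=\frac{x_i}\ell,\qquad\vartheta_i=R\tanh z_i\quad(1\le i\le d),\qquad\alpha=\mathsf a(\ell),$$
and set
$$\theta(\omega)=\vartheta+\alpha W(\omega),\qquad\pi_\omega=\bar\pi_{\theta(\omega)}. \tag{12}$$
Policy gradient with constant step size is
$$\omega_{t+1}=\omega_t-\eta\,D\theta(\omega_t)^\top\hat G(\theta(\omega_t))+\eta\sigma\xi_t, \tag{13}$$
with a fresh sample $\hat G$ at each step. This is an instance of (2) under Assumption 1, with $Y_t=0$ in case (a).

By (6), the ripple moves $x_i$ against the sign of $G_i$, even where $\tanh$ has saturated. The coordinate $x_0$ serves as a clock. The curvature $H$ drives it forward, and as it grows the policy becomes less sensitive to noise.

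**Theorem 5 (Every sublinear speed).** Let $\eta,\sigma>0$ and $\nu_t=o(t)$, and let Assumption 2 hold. There is a $K$, independent of $(P,c)$, such that (12) is smooth with $L\le1/\eta$ and the iterates (13) satisfy
$$\lim_{t\to\infty}\frac1{\nu_t}\log p_t(\delta)=-\infty$$
for every $(P,c)$, every $\omega_1$ and every $\delta>0$.

*Proof.* Steps 0 and 1 reduce the true dynamics to the velocity of Lemma 3. Step 2 constructs a Lyapunov function, and Step 3 uses it to show that the clock advances. Step 4 concludes on an event where a few martingales are small. The constants $C,\kappa$ do not depend on $K$.

*Step 0, slow functions.* Call a function of $\omega$ *slow* if it is $O(1)$ and its gradient is $O(1/\ell)$. Sums, products and smooth functions of slow functions are slow. The functions $\alpha$ and $\ell'=x_0/\ell$ are slow. So is $u(z_i)$ whenever $u(r)$ and $(1+|r|)u'(r)$ are bounded, and in particular so is $\vartheta$.

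Note that $1/\ell\le\alpha^7$. Differentiating (12) gives $D\theta=\alpha DW+O(1/\ell)$ and $D^2\theta=O(\alpha)$. Hence $\|\nabla^2f\|\le C\mathsf a(K)\le1/\eta$ for large $K$.

*Step 1, averaging.* Let $h$ be a function whose partial derivatives are slow, and put $\mathcal Lh(\omega)=\nabla h(\omega)^\top v(\vartheta(\omega),\alpha(\omega))$. We claim that, for $n\le n'$,
$$h(\omega_{n'})-h(\omega_n)=\sum_{k=n}^{n'-1}\big(\mathcal Lh+O(\alpha^7)\big)(\omega_k)+\mathcal M_{n'}-\mathcal M_n+O(1), \tag{14}$$
where $\mathcal M$ is a martingale with $\mathcal M_1=0$ and
$$\mathbb P\big(\max_{k\le t}|\mathcal M_k|>u\big)\le2e^{-\kappa u^2/t}\qquad\forall u>0. \tag{15}$$
The constants here depend on the bounds for $h$.

Define $\tilde h(\omega)=h(\omega)+\nabla h(\omega)^\top\chi(\omega;\vartheta(\omega),\alpha(\omega))$, so that $\tilde h=h+O(1)$. Fix $\omega$ and freeze the slow quantities there:
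$$h^\circ(\omega')=h(\omega)+\nabla h(\omega)^\top\big(\omega'-\omega+\chi(\omega';\vartheta(\omega),\alpha(\omega))\big).$$
Since $\ell\ge1$ is $1$-Lipschitz, $1/\ell(\omega')\le(1+\|\omega'-\omega\|)/\ell(\omega)$. Taylor's theorem therefore gives
$$|\tilde h(\omega')-h^\circ(\omega')|\le C(1+\|\omega'-\omega\|)^3/\ell(\omega),\qquad \tilde h(\omega)=h^\circ(\omega).$$
Let $\omega^+$ be the step (13) from $\omega$, and let $\omega^\circ$ be the step (4) with the same $\hat G$ and $\xi$. Then $\|\omega^+-\omega^\circ\|=O(1/\ell)$ and $\|\omega^+-\omega\|\le C(1+\|\xi\|)$. As $h^\circ$ is Lipschitz, (5) yields
$$\mathbb E\tilde h(\omega^+)-\tilde h(\omega)=\mathbb Eh^\circ(\omega^\circ)-h^\circ(\omega)+O(1/\ell)=\mathcal Lh(\omega)+O(\alpha^7).$$
Now (14) follows from the Doob decomposition of $\tilde h(\omega_k)$. The martingale increments are bounded by $C(1+\|\xi_k\|)$, so they are conditionally sub-Gaussian. The maximal Azuma inequality gives (15).

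*Step 2, a Lyapunov function.* Fix a smooth convex $\zeta$ that vanishes on $(-\infty,1]$ and has slope one on $[2,\infty)$. Then
$$r-2\le\zeta(r)\le(r-1)_+,\qquad|\zeta(r)-r\zeta'(r)|\le2\zeta'(r). \tag{16}$$
For $\delta\in(0,1]$ define
$$\Phi(z)=F(\vartheta)+\sum_{i=1}^d\zeta(|z_i|),\qquad U_\delta(\omega)=\delta\,\ell\,\zeta\big(\Phi(z)/\delta\big)\ge0.$$
With $r=\Phi/\delta$, the partial derivatives are
$$\partial_{x_i}U_\delta=\zeta'(r)\,\partial_i\Phi\quad(i\ge1),\qquad\partial_{x_0}U_\delta=\ell'\Big(\zeta'(r)\big(\Phi-z^\top\nabla\Phi\big)+\delta\big(\zeta(r)-r\zeta'(r)\big)\Big),$$
where
$$\begin{aligned}\partial_i\Phi&=R\operatorname{sech}^2(z_i)\,G_i(\vartheta)+\operatorname{sign}(z_i)\,\zeta'(|z_i|),\\ \Phi-z^\top\nabla\Phi&=F(\vartheta)+\sum_i\Big(\zeta(|z_i|)-|z_i|\zeta'(|z_i|)-Rz_i\operatorname{sech}^2(z_i)\,G_i(\vartheta)\Big).\end{aligned}$$
These two expressions are slow by Step 0. The factors $\zeta'(r)$ and $\zeta(r)-r\zeta'(r)$ are smooth in $z$ and constant for $\|z\|_\infty>4$, so they are slow too. Thus Step 1 applies to $U_\delta$, with constants depending on $\delta$.

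If $|z_i|\ge1$, then $|\vartheta_i|\ge3R/4$, and Lemma 2(i) gives $\operatorname{sign}(z_i)G_i\ge\kappa$. Hence both terms of $G_i\,\partial_i\Phi$ are always nonnegative. Using the first when $|z_i|\le2$ and the second otherwise, we get $G_i\,\partial_i\Phi\ge\kappa G_i^2$. Together with (6), (16) and $v_0=O(\alpha^4)$, this gives
$$\mathcal LU_\delta\le\zeta'(r)\Big(-\kappa\alpha^3\sum_iG_i^4+C\alpha^4\Big).$$
Where $\zeta'(r)>0$ we have $\Phi>\delta$. Then either some $|z_i|>1$ or $F(\vartheta)>\delta$, and Lemma 2 gives $\|G\|\ge\kappa_\delta$ in both cases. So there is an $\alpha_\delta>0$ such that
$$\mathcal LU_\delta\le-\kappa_\delta\,\alpha^3\,\zeta'(\Phi/\delta)\qquad\text{wherever }\alpha\le\alpha_\delta. \tag{17}$$

*Step 3, two drift inequalities.* By Lemmas 2(ii) and 3, there is a $\delta_0\in(0,1]$, independent of $(P,c)$ and $K$, such that $\beta_0(\vartheta)\ge\kappa$ whenever $F(\vartheta)\le2\delta_0$. Put
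$$h_1=x_0-U_{\delta_0}\le x_0,$$
and let $\alpha$ be small. Where $\Phi\le2\delta_0$, (6) and (17) give $\mathcal Lh_1\ge v_0\ge\kappa\alpha^6$. Elsewhere they give $\mathcal Lh_1\ge\kappa\alpha^3-C\alpha^4$.

Since $\alpha\le\mathsf a(K)$ everywhere, we can now fix $K$ so large that
$$\text{every summand in (14) for }h_1\text{ is at least }\kappa\alpha^6. \tag{18}$$
This choice does not involve $\delta$.

For an arbitrary $\delta\in(0,1]$, put $h_2=U_\delta-\delta\ell$. By (16), $h_2\ge\ell(\Phi-3\delta)$, and $h_2>0$ implies $\Phi>2\delta$. Also $\mathcal L\ell=O(\alpha^4)$. After decreasing $\alpha_\delta$, (17) shows that
$$\text{a summand in (14) for }h_2\text{ is at most }-\kappa_\delta\alpha^3\text{ wherever }h_2>0\text{ and }\alpha\le\alpha_\delta. \tag{19}$$
We also take $\alpha_\delta$ so small that $|F(\theta(\omega))-F(\vartheta)|\le\delta$ when $\alpha\le\alpha_\delta$.

*Step 4, conclusion.* Let $\epsilon=\mathsf a(t^2)$ and $u=\epsilon^{11}t$. Then $\epsilon\to0$ and $\epsilon\ge t^{-1/25}$, so $u\to\infty$. For large $t$ we may therefore absorb into $u$ all terms that do not depend on $t$, including those involving $K$ and $\omega_1$.

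Let $\mathcal E_t$ be the event that, up to time $t$, the martingales of $h_1$ and $h_2$ and the partial sums of the $\xi_k$ all have norm at most $u$. By (15) and its analogue for the $\xi_k$,
$$\mathbb P(\mathcal E_t^c)\le C\exp(-\kappa_\delta\,\epsilon^{22}t). \tag{20}$$
We show that $f(\omega_t)\le5\delta$ on $\mathcal E_t$ when $t$ is large.

For $k\le t$ we have $\|\omega_k\|\le C(k+u)$. Hence $\ell(\omega_k)\le t^2$ and $\alpha(\omega_k)\ge\epsilon$. Let $t_1=\lceil\epsilon^4t\rceil$. By (14) and (18), for $t_1\le k\le t$,
$$\ell(\omega_k)\ge h_1(\omega_k)\ge\kappa\epsilon^6k-Cu\ge\tfrac12\kappa\epsilon^6k. \tag{21}$$
The right side is at least $\frac12\kappa\epsilon^{10}t$, which tends to infinity. So $\alpha(\omega_k)\le\alpha_\delta$ throughout $[t_1,t]$.

Since $h_2$ is Lipschitz, $h_2(\omega_{t_1})\le C_\delta\epsilon^4t$. If $h_2(\omega_k)$ were positive on all of $[t_1,t]$, then (14) and (19) would give
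$$0<h_2(\omega_t)\le C_\delta\epsilon^4t-\kappa_\delta\epsilon^3(t-t_1)+Cu<0.$$
So there is a last $n\in[t_1,t]$ with $h_2(\omega_n)\le0$. Apply (14) from $n$ to $t$. The first summand, if there is one, is bounded and the others are negative, so $h_2(\omega_t)\le Cu$. By (21), at time $t$,
$$\Phi\le3\delta+\frac{Cu}{\ell(\omega_t)}\le3\delta+C\epsilon^5\le4\delta.$$
Hence $f(\omega_t)\le F(\vartheta)+\delta\le5\delta$.

Thus (20) bounds $p_t(5\delta)$. For large $t$ the definition of $\mathsf a$ gives $\epsilon^{22}t\ge\sqrt{t\nu_t}$, and $\sqrt{t\nu_t}/\nu_t\to\infty$. ∎

## 5. Ramifications

The two theorems answer the question of the introduction.

**Corollary 6 (The attainable speeds).** Under independent $\mathcal N(0,\sigma^2I)$ gradient noise, a positive sequence $(\nu_t)$ is attainable if and only if $\nu_t=o(t)$.

*Proof.* Sufficiency is Theorem 5 in case (a). For necessity, the optimal policy depends on the costs, so any parametrization has $f\not\equiv0$ for some $(P,c)$. Theorem 4(i) gives a $\delta$ with $-\log p_t(\delta)=o(t)$. Attainability gives $\nu_t=O(-\log p_t(\delta))$. ∎

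The tolerance in Theorem 4(i) depends on the parametrization. The next result shows that it has to.

**Corollary 7 (A prescribed tolerance).** Let $\eta,\sigma,\delta>0$ and let Assumption 2 hold. There is a smooth parametrization such that, for all $(P,c)$ and $\omega_1$, the iterates (13) satisfy $\limsup_t\frac1t\log p_t(\delta)\le-\kappa_\delta<0$.

*Proof.* Use (12) with a constant profile $\mathsf a\equiv\epsilon$ and $K=\epsilon^{-7}$. Steps 0 to 3 of the previous proof use only the derivative bounds on $\mathsf a$, the inequality $1/\ell\le\alpha^7$ and the smallness of $\alpha$. Step 4 uses only that $u\to\infty$ and that $\epsilon$ lies below a threshold depending on $\delta$, which we take below $\alpha_\delta$. So (20) bounds $p_t(5\delta)$ with $\epsilon$ fixed. Apply this with $\min\{1,\delta/5\}$ in place of $\delta$. ∎

Theorem 4(ii) shows that high speeds need long steps. With the steps $\eta/(t+t_0+1)$ of Jongeneel et al. (2024), every nonempty open set of parameters has probability at least $t^{-C}$ for large $t$. Under Assumption 1 their exponential bound therefore has no unconditional counterpart in any smooth parametrization. By contrast, Theorem 5 with $\nu_t=\sqrt t$ and the Borel-Cantelli lemma give almost sure convergence to the optimal policy with a constant step size and constant noise.

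The ratchet is invisible to the usual diffusion model of SGD. In case (a) that model is $\mathrm d\omega=-g\,\mathrm du+\sqrt\eta\,\sigma\,\mathrm dB_u$. It is reversible with respect to the weight $e^{-2f/(\eta\sigma^2)}$, which is bounded above and below. Its transition density therefore has two-sided Gaussian bounds (Saloff-Coste, 1992), and every fixed ball has probability of order $u^{-q/2}$ at time $u$. For the parametrization (12), the diffusion thus has at best polynomial tails while the algorithm has nearly exponential ones.

Theorem 5 is asymptotic. Its constants are very large, and we do not propose (12) for practical use. Its proof needs $\tau>0$ and uses the isotropy of the Gaussian noise. Theorem 4 needs a Gaussian component and a globally Lipschitz gradient, so it does not cover purely bounded noise or maps with singularities, such as the escort transform at the origin. Which speeds are attainable in those settings is not settled here.
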